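# One Inner Step Is Better Than Two: Sharp Bias of Primal-Dual Fixed-Point Based Langevin Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal Langevin algorithms for a potential $f(x)+g(Bx)$ solve a proximity subproblem at every iteration. Cai, Li and Zhang replace its solution by $K$ steps of the primal-dual fixed-point method. Existing error bounds improve as $K$ grows, and we ask whether the true error does. For smooth strongly convex $f$, convex Lipschitz $g$ and smoothing parameter $\rho$, we determine the worst-case stationary bias in the total variation and 1-Wasserstein distances, up to constants independent of $K$. It has order $\rho$ when $K=1$. If $BB^T$ is singular, it has order $\rho+\sqrt{\rho/K}$ for every $K\ge2$. A second inner step therefore halves the worst-case order, and about $1/\rho$ steps are needed to regain the accuracy of one. Warm-starting the dual variable also destroys first-order accuracy. Extra steps cause no such loss when $BB^T$ is invertible, or for the total variation prior.

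## 1. Introduction

Posterior distributions in Bayesian imaging often have the form
$$\pi(\theta)\propto e^{-U(\theta)},\qquad U(\theta)=f(\theta)+g(B\theta),$$
with a smooth data term $f$, a non-smooth convex penalty $g$ and a linear operator $B$. Proximal Langevin algorithms [3, 4] sample such a density by solving a proximity subproblem, with a smoothing parameter $\rho$, at each iteration. To lower the cost, Cai, Li and Zhang [1] stop after $K$ steps of the primal-dual fixed-point (PDFP) method [2], started from a zero dual variable. They call the resulting unadjusted Langevin algorithm ULA-PDFP. Their error bound is small only for large $K$. It also needs $BB^T$ to be invertible, which fails for the two-dimensional discrete gradient. Yet in their experiments $K=1$ does as well as $K=100$.

One expects $K$ to trade cost against bias. Other analyses of inexact Langevin algorithms [5, 6, 7] suggest the same, since they bound the sampling error by an increasing function of the inner error. We ask whether this trade-off is real: *does a second inner step make the sampler more accurate?* Our main result, Theorem 4.4, is that the worst-case stationary bias has exact order
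$$\begin{cases}\rho & \text{if } K=1 \text{ or } BB^T \text{ is invertible},\\ \rho+\sqrt{\rho/K} & \text{if } K\ge2 \text{ and } BB^T \text{ is singular}.\end{cases}$$
Accuracy $\varepsilon$ thus costs $O(\varepsilon^{-1}\log\varepsilon^{-1})$ PDFP steps with $K=1$. In the singular case it costs $\Omega(\varepsilon^{-2})$ steps with any other $K$. The penalties behind the lower bound are oscillatory. For the total variation prior we prove first order uniformly in $K$, in agreement with the experiments of [1].

For non-smooth potentials, the classical analyses give bias of order $1/2$ in the step size [8, 9]. First order is known for smooth strongly convex potentials [10]. It is also known up to a logarithm, on finite time intervals, for bounded drifts with suitably integrable divergence [12]. The closest upper bound is due to Xin and Zhang [11]. They prove first order in $W_2$, up to a squared logarithm, for the Moreau–Yosida algorithm with an exact proximity operator and a step well below the smoothing parameter. Our bound for $K=1$ has no logarithm and allows the step to equal $\rho$, but it is in total variation and $W_1$ rather than $W_2$. We know of no earlier lower bound in terms of $K$. Our lower bounds concern ULA-PDFP only; samplers with rejection steps can have polylogarithmic dependence on $\varepsilon$ [15].

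The proofs have two ingredients. The upper bounds use a Poisson equation, as in [16, 11], together with a discrete version of the Fisher information estimate of Bogachev and Röckner [17]. The lower bounds use the dual directions in $\ker B^T$, which the target does not see. These can create a drift error of size $\sqrt\rho$ that oscillates in space. After one inner step the oscillation is a gradient and averages to zero. After two or more it can have a nonzero mean, much as in a Brownian ratchet [18].

Section 2 describes the algorithm. Section 3 proves the upper bounds and Section 4 the matching lower bounds. Section 5 treats common priors and warm starts, and Section 6 concludes. The longer proofs are in Appendix A.

## 2. The PDFP based Langevin algorithm

### 2.1. Definitions and standard facts

Fix $0<m\le M$, $C>0$, a nonzero matrix $B\in\mathbb R^{d'\times d}$ and $0<\lambda\le\|B\|^{-2}$. We call $(f,g)$ *admissible* if

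- $f$ is $m$-strongly convex, has an $M$-Lipschitz gradient and is minimized at $0$, which can be arranged by translation;
- $g$ is convex and $C$-Lipschitz, which is the boundedness assumption of [1] on the dual variables.

Write $h=g\circ B$, $G=C\|B\|$, $V(\theta)=\sqrt{1+|\theta|^2}$ and $P_t=e^{t\Delta}$. A measure and its density share a symbol. The $\epsilon$-subdifferential is
$$\partial_\epsilon h(x)=\{\eta:\ h(y)\ge h(x)+\langle\eta,y-x\rangle-\epsilon\ \text{ for all } y\}.$$

The letter $D$ denotes either the total variation distance or $W_1$, and every result holds for both. Up to a factor 2, $D(\mu,\pi)$ is the supremum of $|\mu(\phi)-\pi(\phi)|$ over $\phi\in C_c^\infty$ with $|\phi|\le1$ or $|\nabla\phi|\le1$, respectively. The symbol $\lesssim$ hides a factor polynomial in $d,M,1/m,C,\|B\|,1/\lambda$.

We use four standard facts. Below, $\xi$ is an independent standard Gaussian vector.

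**(F1)** [19] Let $U$ be $m$-strongly convex. Then $\operatorname{Var}_\pi\phi\le\pi(|\nabla\phi|^2)/m$. If $U$ is also smooth, the semigroup $S_t$ generated by $\Delta-\nabla U\cdot\nabla$ satisfies
$$\|\nabla S_t\phi\|_\infty\le e^{-mt}\|\nabla\phi\|_\infty,\qquad \|\nabla S_t\phi\|_\infty\le(2t)^{-1/2}\|\phi\|_\infty.$$

**(F2)** [20] Let $H$ be differential entropy and $\mathcal I(\mu)=\int|\nabla\mu|^2/\mu$. If $Y$ has a finite second moment, then for $s>0$ we have $\frac d{ds}H(Y+\sqrt s\xi)=\frac12\mathcal I(Y+\sqrt s\xi)$, and this is nonincreasing in $s$.

**(F3)** [21, Lemma 2.3] Let $\Phi$ be the sum of a proper closed convex function and a convex function with $L$-Lipschitz gradient. A proximal gradient step $v\mapsto v^+$ of size $1/L$ satisfies $\Phi(v^+)-\Phi(w)\le\frac L2(|v-w|^2-|v^+-w|^2)$ for every $w$.

**(F4)** [22] The Moreau envelope $g_s$ is convex and $C$-Lipschitz, $0\le g-g_s\le sC^2/2$, and $\nabla g_s(z)=\operatorname{prox}_{g^*/s}(z/s)$.

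### 2.2. The K-step algorithm

Let $0<\delta\le\rho\le\rho_0:=\min\{1,m/(16M^2)\}$. We set the primal step $\gamma$ of [1] equal to $\rho$. This is the choice with the correct temperature, since for $g=0$ and $K=1$ the drift is $-(\gamma/\rho)\nabla f$.

Given $\theta$, put $x_0=\theta$ and $v_0=0$. For $k=1,\dots,K$ compute
$$
\begin{aligned}
y_k&=\theta-\rho\nabla f(x_{k-1})-\rho B^Tv_{k-1},\\
v_k&=\operatorname{prox}_{\frac\lambda\rho g^*}\!\big(v_{k-1}+\tfrac\lambda\rho By_k\big),\\
x_k&=\theta-\rho\nabla f(x_{k-1})-\rho B^Tv_k .
\end{aligned}\tag{2.1}
$$
ULA-PDFP is the chain
$$\theta_{n+1}=\theta_n-\delta b_K(\theta_n)+\sqrt{2\delta}\,\xi_n,\qquad b_K=\frac{\theta-x_K}\rho=\nabla f(x_{K-1})+B^Tv_K.\tag{2.2}$$
The *warm-started* variant takes for $v_0$ the last dual iterate of the preceding outer iteration. It is a Markov chain in the pair $(\theta,v_0)$. Unless stated otherwise, $v_0=0$.

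**Lemma 2.1.** Let $|v_0|\le C$ and put $z_k=By_k+\frac\rho\lambda(v_{k-1}-v_k)$. For every $k\ge1$,
$$v_k\in\partial g(z_k),\qquad |v_k|\le C,\qquad |x_k-\theta|,\ |y_k-\theta|\le2\rho(M|\theta|+G).$$
Consequently $|z_k-B\theta|\lesssim\rho V$ and $|b_K-\nabla f-B^Tv_K|\lesssim\rho V$.

*Proof.* The optimality condition for $v_k$ is $z_k\in\partial g^*(v_k)$, which gives the first two claims. Both $|x_k-\theta|$ and $|y_k-\theta|$ are at most $\rho(M|\theta|+G)+\rho M|x_{k-1}-\theta|$. Since $\rho M\le1/2$, induction gives the third claim. ∎

**Lemma 2.2.** The chain (2.2) converges in law to a unique invariant distribution $\mu$, and
$$\mu(V^4)\lesssim1,\qquad\int V^2|\nabla\mu|\lesssim1 .$$
The warm-started chain has an invariant law, and the same estimates hold for the $\theta$-marginal of any such law.

*Proof.* See Appendix A.1.

## 3. Convergence results

In the first two lemmas, $\tilde h$ is any convex $G$-Lipschitz function, $\tilde U=f+\tilde h$ and $\tilde\pi\propto e^{-\tilde U}$. The freedom to take $\tilde h\ne h$ will single out $K=1$.

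**Lemma 3.1.** $D(\mu,\tilde\pi)\lesssim\delta+\mu\big(|b_K-\nabla\tilde U|\big)$.

*Proof.* See Appendix A.2.

The next lemma says that, on average, a convex function behaves as if its gradient were Lipschitz.

**Lemma 3.2.** Let $r>0$ and let $\eta$ be a measurable vector field. Suppose that for every $\theta$ there is a point $\hat\theta$ with $|\hat\theta-\theta|\le rV(\theta)$ and $\eta(\theta)\in\partial_{r^2V(\theta)^2}\tilde h(\hat\theta)$. Then $\mu(|\eta-\nabla\tilde h|)\lesssim r$.

*Proof.* See Appendix A.3.

Without a rank condition, the inner loop has the following sublinear rate.

**Lemma 3.3.** For every $\theta$ we have $B^Tv_K\in\partial_\epsilon h(\hat\theta)$ for some $\hat\theta$ and $\epsilon$ with
$$|\hat\theta-\theta|\lesssim\rho V,\qquad\epsilon\lesssim(\rho/K+\rho^2)V^2.$$

*Proof.* See Appendix A.4.

**Theorem 3.4.** Let $(f,g)$ be admissible.

1. For every $K$, $D(\mu,\pi)\lesssim\rho+\sqrt{\rho/K}$.
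2. For $K=1$, $D(\mu,\pi)\lesssim\rho$.
3. Suppose $g(z)=\sum_ig_i(z^i)$ is block separable and each corresponding block $B_i$ of rows of $B$ has full row rank. Then $D(\mu,\pi)\lesssim\rho\sum_i(1+\|B_i^+\|)$ for every $K$, where $B_i^+$ is the pseudoinverse.

*Proof.* (1) By Lemma 3.3, Lemma 3.2 applies to $\eta=B^Tv_K$ and $\tilde h=h$ with $r\lesssim\rho+\sqrt{\rho/K}$. Now use Lemmas 2.1 and 3.1.

(2) Take $\tilde h=g_{\rho/\lambda}\circ B$. Because $v_0=0$, (F4) gives $B^Tv_1=\nabla\tilde h(y_1)$. Lemmas 2.1, 3.2 and 3.1 then yield $D(\mu,\tilde\pi)\lesssim\rho$.

The comparison of $\tilde\pi$ with $\pi$ is standard [4, 11]. For $t\in[0,1]$, the densities $\pi_t\propto e^{-U+t(h-\tilde h)}$ are $m$-strongly log-concave. By (F4) and (F1), the test functions defining $D$ satisfy
$$\Big|\frac d{dt}\pi_t(\phi)\Big|=|\operatorname{Cov}_{\pi_t}(\phi,h-\tilde h)|\le\frac{\rho C^2}{4\lambda}\sqrt{\operatorname{Var}_{\pi_t}\phi}\lesssim\rho .$$

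(3) Put $\hat\theta_i=\theta+B_i^+(z_K^i-B_i\theta)$. Then $B_i\hat\theta_i=z_K^i$, so $B_i^Tv_K^i\in\partial(g_i\circ B_i)(\hat\theta_i)$. Apply Lemma 3.2 to each $g_i\circ B_i$, sum over $i$, and conclude as in (1). ∎

## 4. Lower bounds and the sharp rate

Put $\beta=\|B\|$ and choose unit vectors $e,e_1$ with $Be=\beta e_1$ and $B^Te_1=\beta e$. If $BB^T$ is singular, also choose a unit vector $e_2\in\ker B^T$. Take $f=\frac m2|x|^2$ and let $g$ depend only on the coordinates along $e_1,e_2$.

Then $\pi$ is a product measure, and $\langle\theta_n,e\rangle$ is itself a ULA-PDFP chain. Projection does not increase $D$, so we may assume
$$d=1,\qquad B=(\beta,0)^T.$$
For penalties that do not involve $e_2$, this reduction works for every $B$.

Fix a compact interval $I\subset[0,1]$ and a smooth nonzero $\chi\ge0$ supported in its interior. From now on, positive constants $c,c'$ and constants in $O(\cdot)$ may depend on $I$, $\chi$ and all fixed parameters. They do not depend on $K,\rho,\delta$. We write $\operatorname{av}F$ for the mean of a periodic function over one period.

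**Lemma 4.1.** Suppose $g$ is admissible and $U$ agrees on $I$ with a fixed smooth function. In stationarity, with or without warm start,
$$\big|\mathbb E[(b_K-U'(\theta))\chi(\theta)]\big|=O\big(D(\mu,\pi)+\delta\big),\qquad\mu(\chi)\ge c-O\big(D(\mu,\pi)\big).\tag{4.1}$$
For continuous $F$ of a fixed period and $\ell>0$,
$$\mu\big(\chi F(\cdot/\ell)\big)=\mu(\chi)\operatorname{av}F+O(\ell\|F\|_\infty).\tag{4.2}$$

*Proof.* Let $\psi'=\chi$. Stationarity and Taylor's formula give
$$0=\delta^{-1}\mathbb E[P_\delta\psi(\theta-\delta b_K)-\psi(\theta)]=\mathbb E[\chi'(\theta)-b_K\chi(\theta)]+O(\delta).$$
So the expectation in (4.1) equals $\mu(\phi)+O(\delta)$, where $\phi=\chi'-U'\chi$. This is a fixed function in $C_c^\infty$ with $\pi(\phi)=0$, which proves the first estimate. The second holds because $\pi(\chi)\ge c$ for all admissible $g$. For (4.2), integrate by parts against a periodic primitive of $F-\operatorname{av}F$ and use $\int|(\chi\mu)'|=O(1)$ from Lemma 2.2. ∎

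We now construct the penalties. Fix $\sigma>0$ and smooth functions $p,q$ with a common period, such that $|p|\le\frac32$ and $\frac12\le q\le\frac32$. Put
$$\tau=\frac\rho{\lambda K},\qquad\ell=\frac{\sqrt\tau}\sigma,$$
with $\rho$ small enough that $\tau\le1$. In the coordinates $z=(\beta x,\alpha\tau u)$, define
$$\Gamma(z)=\frac\alpha2x^2+\alpha^2\tau\Big[p(x/\ell)\,u+\frac12q(x/\ell)\,u^2\Big],\qquad|u|\le8.\tag{4.3}$$
The second derivatives of $\Gamma-\frac\alpha4x^2$ satisfy
$$\partial_{xx}=\frac\alpha2+O(\alpha^2),\qquad\partial_{xu}=O(\alpha^2\sqrt\tau),\qquad\partial_{uu}\ge\frac{\alpha^2\tau}2.$$
Moreover $|\nabla_z\Gamma|=O(\alpha)$ for $x\in[0,1]$. We can therefore fix $\alpha>0$, independent of $\tau$, so that $\Gamma-\frac\alpha4x^2$ is convex on the strip $|u|\le8$ and $|\nabla_z\Gamma|\le C$ there for $x\in[0,1]$.

Let $Q_I=\{x\in I,\ |u|\le8\}$. There is an admissible $g$ equal to $\Gamma$ on $Q_I$, namely the supremum of the tangent planes of $\Gamma$ at points of $Q_I$. For any such $g$ we have $U=\frac{m+\alpha}2x^2$ on $I$. The oscillations thus do not appear in the target on $I$, but they do appear in the drift.

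**Lemma 4.2.** Let $g$ be admissible and equal to $\Gamma$ on $Q_I$. Let $\theta$ lie in a fixed compact subset of the interior of $I$, and let $\rho$ be small. Write $v_k=(s_k,\alpha\omega_k)$ and suppose $|v_0|\le C$ and $|\omega_0|\le2$. With $p,q$ evaluated at $t=\theta/\ell$, put
$$a_K(q)=\frac1q\Big(1+\frac1{Kq}\Big)^{-K},\qquad\bar u=(\omega_0-p)\,a_K(q),\qquad F(t,\omega_0)=p'\bar u+\frac12q'\bar u^2.$$
Then $\omega_K=p+q\bar u+O(\rho/\ell)$ and
$$b_K=U'(\theta)+\alpha^2\sigma\sqrt\tau\,F(t,\omega_0)+O(\rho).$$

*Proof.* See Appendix A.5.

**Lemma 4.3.** Take $\sigma=1$, $p=\cos t+\sin t$ and $q=1-\frac12\cos2t$. For all small $\rho$, all $K\ge2$ and all admissible $g$ equal to $\Gamma$ on $Q_I$,
$$D(\mu,\pi)\ge c\sqrt{\rho/K}-c'\rho .$$

*Proof.* Here $\omega_0=0$, so $F=-pp'a_K(q)+\frac12p^2q'a_K(q)^2$. This is bounded uniformly in $K$. Integrating the first term by parts gives
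$$\operatorname{av}F=\tfrac12\operatorname{av}\big(p^2q'J_K(q)\big),\qquad J_K=a_K'+a_K^2.$$
With $\nu=1/(1+Kq)$, differentiation gives
$$J_K(q)=\frac{(1-\nu)^K}{q^2}\Big[(1-\nu)^K-1+K\nu\Big].\tag{4.4}$$
For $K\ge2$, Taylor's formula bounds the bracket below by $\binom K2\nu^2(1-\nu)^K$. Since $K\nu\ge\frac12$ and $(1-\nu)^K\ge e^{-2}$, we get $J_K\ge e^{-4}/36$.

Next, $p^2q'=q'+\sin^22t$, and $q'J_K(q)$ has mean zero. Hence $\operatorname{av}F\ge e^{-4}/144$. Lemma 4.2 and (4.2) now give
$$\mathbb E[(b_K-U')\chi]\ge c\sqrt\tau\,\mu(\chi)-O(\rho),$$
and (4.1) completes the proof. ∎

The bracket in (4.4) is the gap in Bernoulli's inequality, so it vanishes exactly when $K=1$. The pointwise drift error has order $\sqrt\rho$ both for $K=1$ and for $K=2$. An analysis based only on the size of that error cannot separate the two cases.

**Theorem 4.4.** Let $\mathcal E_K(\rho,\delta)$ be the supremum of $D(\mu,\pi)$ over admissible pairs $(f,g)$. For all $K\ge1$ and $0<\delta\le\rho\le\rho_0$,
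$$\mathcal E_K(\rho,\delta)\asymp\begin{cases}\rho & \text{if } K=1 \text{ or } BB^T \text{ is invertible},\\ \rho+\sqrt{\rho/K} & \text{if } K\ge2 \text{ and } BB^T \text{ is singular}.\end{cases}$$
The constants depend only on $m,M,C,B,\lambda$.

*Proof.* The upper bounds are Theorem 3.4, with a single block in the invertible case.

We first show that $\mathcal E_K\ge c\rho$ always. For $g=0$ and $f=\frac m2|x|^2$, we have $b_K=m_K\theta$ with $m_K=m\sum_{j=0}^{K-1}(-\rho m)^j$. Then $\mu$ is a centered Gaussian with variance $[m_K(1-\delta m_K/2)]^{-1}$ in each coordinate. For $K\ge2$ we have $m_K\le m(1-\rho m/2)$, so $\mathcal E_K\ge c\rho$. For $K=1$ we get $\mathcal E_1\ge c\delta$.

For $K=1$, also consider the reduced problem with $g(z)=C\sqrt{\beta^2+\langle z,e_1\rangle^2}$, so that $h(x)=G\sqrt{1+x^2}$. By Lemma 2.1,
$$b_1=m\theta+h'(\zeta),\qquad\text{where}\quad\zeta+\frac\rho{\lambda\beta^2}h'(\zeta)=(1-\rho m)\theta.$$
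For $\theta>0$ this forces $\zeta\le(1-\rho m)\theta$. Thus $b_1-U'\le-c\rho$ on the support of $\chi$, and (4.1) gives $\mathcal E_1\ge c\rho-c'\delta$. Together with $\mathcal E_1\ge c\delta$, this yields $\mathcal E_1\ge c\rho$ with a smaller constant.

Finally, let $BB^T$ be singular and $K\ge2$. For small $\rho$, combine $\mathcal E_K\ge c\rho$ with Lemma 4.3. For $\rho$ bounded away from zero, $\sqrt{\rho/K}=O(\rho)$ and there is nothing more to prove. ∎

Since $W_2\ge W_1$, the lower bounds also hold in $W_2$. They have the following consequence for the total number $NK$ of PDFP steps.

**Corollary 4.5.** Start from $\theta_0=0$. For small $\varepsilon$, require $D(\operatorname{law}\theta_n,\pi)\le\varepsilon$ for all $n\ge N$ and all admissible pairs.

1. With $K=1$, this can be achieved with $N\lesssim\varepsilon^{-1}\log\varepsilon^{-1}$.
2. If $BB^T$ is singular, every choice of $K\ge2$ and $\delta\le\rho\le\rho_0$ that achieves it has $NK\ge c\,\varepsilon^{-2}$.

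*Proof.* (1) Take $\delta=\rho$ and $\tilde h=g_{\rho/\lambda}\circ B$. The deterministic part of (2.2) is
$$(\mathrm{id}-\rho\nabla\tilde h)\circ(\mathrm{id}-\rho\nabla f).$$
This map is $(1-m\rho)$-Lipschitz, because $\tilde h$ is convex with a $\rho^{-1}$-Lipschitz gradient. Hence $W_1(\operatorname{law}\theta_n,\mu)\lesssim(1-m\rho)^n$. One further Gaussian step gives the same bound in total variation with an extra factor $\rho^{-1/2}$. Take $\rho$ proportional to $\varepsilon$ and use Theorem 3.4(2).

(2) Letting $n\to\infty$ gives $\mathcal E_K\le\varepsilon$, so $\rho/K=O(\varepsilon^2)$. In the Gaussian example above, each coordinate of $\theta_N$ has variance at most $2N\delta$, while the target has variance $1/m$. For small $\varepsilon$ this forces $N\delta\ge1/(4m)$. Hence $NK\ge K/(4m\rho)\ge c\,\varepsilon^{-2}$. ∎

The penalty in Lemma 4.3 depends on $\rho$ and $K$. The loss of order persists for one fixed target.

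**Theorem 4.6.** Let $BB^T$ be singular and let $0<\epsilon(\rho)=o(\sqrt\rho)$. There is one admissible pair such that, with $\delta=\rho$, the bias is $O(\rho)$ for $K=1$ and
$$\limsup_{\rho\to0}\frac{D(\mu,\pi)}{\epsilon(\rho)}=\infty\qquad\text{for every } K\ge2.$$

*Proof.* Let $(K_j)_{j\ge1}$ list every integer $K\ge2$ infinitely often. The interval $I_j=[2^{-j},\frac32 2^{-j}]$ is at distance at least $2^{-j-2}$ from the other $I_i$. Choose $\rho_j\to0$, with $\tau_j=\rho_j/(\lambda K_j)$, so small that

- Lemma 4.3 applies on $I_j$ with $K=K_j$, and its lower bound exceeds $j\epsilon(\rho_j)$;
- $16C\tau_j\le4^{-j-3}$.

Let $\Gamma_j$ and $Q_j$ be the corresponding functions and boxes. They share the same $\alpha$. Let $g$ be the supremum, over all $j$, of the tangent planes of $\Gamma_j$ at points of $Q_j$.

A tangent plane $L$ of $\Gamma_i$, taken at abscissa $x'\in I_i$, satisfies
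$$L(\beta x,0)\le\frac\alpha2x^2-\frac\alpha4(x-x')^2,$$
by convexity of $\Gamma_i-\frac\alpha4x^2$. Its slope is at most $C$, so $g$ is finite and admissible. For $i\ne j$ we get on $Q_j$ that
$$L\le\Gamma_j-\alpha4^{-j-3}+16C\alpha\tau_j\le\Gamma_j.$$
Thus $g=\Gamma_j$ on $Q_j$, and Lemma 4.3 applies at every $(\rho_j,K_j)$. The claim for $K=1$ is Theorem 3.4(2). ∎

## 5. Examples and warm starts

### 5.1. Common priors

For isotropic total variation, each block $B_i$ consists of the at most two nonzero forward differences at one pixel. These rows are linearly independent, although $BB^T$ is singular. For strongly convex data terms, Theorem 3.4(3) therefore gives bias $O(\rho)$ uniformly in $K$. The same holds for $\|Bx\|_1$ with any $B$ without zero rows, taking each row as a block.

More generally, the behaviour in Theorem 4.6 cannot occur for semialgebraic data.

**Proposition 5.1.** If $(f,g)$ is admissible and both functions are semialgebraic, then for each fixed $K$ the bias is $O(\rho)$. Here the constant may depend on $f$, $g$ and $K$.

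*Proof.* Put $w=z_K-B\theta$ and $R=g(z_K)-h(\theta)$. Both are semialgebraic in $(\theta,\rho)$, Lipschitz in $\theta$, and of size $O(\rho V)$. By uniform finiteness for semialgebraic families [24], their coordinates have a bounded number of intervals of monotonicity on axis-parallel lines, uniformly in the line and in $\rho$. Their variation on any axis-parallel unit segment $S$ is therefore $O(\rho\min_SV)$.

Since $v_K\in\partial g(z_K)$, the chain rule gives, almost everywhere,
$$(B^Tv_K-\nabla h)_i=\partial_iR-\langle v_K,\partial_iw\rangle.$$
For $S$ parallel to the $i$-th axis, $\max_S\mu\le\int_S(\mu+|\partial_i\mu|)$. Summing over segments and integrating over lines, we obtain
$$\mu(|B^Tv_K-\nabla h|)=O\Big(\rho\int V(\mu+|\nabla\mu|)\Big)=O(\rho).$$
Now apply Lemmas 2.1 and 3.1. ∎

### 5.2. Warm starts

The dual variable is reset in [1] in order to keep $\theta_n$ Markov. In optimization one prefers a warm start, which makes a fixed number of inner steps sufficient for convergence [14]. In sampling, Burger, Ehrhardt, Kuger and Weigand [13] found a persistent bias in a related primal-dual scheme when the ratio of the dual to the primal step stays fixed. Here that ratio is $\lambda/\rho^2$, which tends to infinity. Even so, the reset is needed for first-order accuracy.

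**Theorem 5.2.** Let $BB^T$ be singular, $K=1$ and $\delta=\rho$. For all small $\rho$ there is an admissible pair for which the $\theta$-marginal $\mu$ of every invariant law of the warm-started chain satisfies $D(\mu,\pi)\ge c\sqrt\rho$.

*Proof.* See Appendix A.6.

## 6. Conclusion

The worst-case bias of ULA-PDFP is not monotone in the number of inner steps. One step from a zero dual variable evaluates the gradient of a nearby penalty, and it is first-order accurate for every $B$. When $BB^T$ is singular, further steps or a warm start can lose this structure. The choice $K=1$ with a reset, recommended in [1] on empirical grounds, therefore has the optimal worst-case order among all $K$. The rank condition of [1] is exactly the condition on $B$ under which this order does not depend on $K$.

## Appendix A. Proofs

### A.1. Lemma 2.2

Write $b=b_K$. For any $|v_0|\le C$, Lemma 2.1 and $\rho\le\rho_0$ give
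$$|b|\le2(M|\theta|+G),\qquad|b-\nabla f(\theta)|\le\frac m8|\theta|+2G.$$
Hence $\langle b,\theta\rangle\ge\frac m2|\theta|^2-4G^2/m$, and
$$|\theta-\delta b|^2\le(1-m\delta/2)|\theta|^2+9\delta G^2/m.$$
Put $c_0=9G^2/m+2(d+2)$. The Gaussian moment formulas and convexity of the square give
$$\mathbb E|\theta-\delta b+\sqrt{2\delta}\xi|^4\le\big((1-m\delta/2)|\theta|^2+c_0\delta\big)^2\le(1-m\delta/2)|\theta|^4+2c_0^2\delta/m.$$
Both chains are Feller. This drift inequality therefore gives an invariant law, and shows that every invariant law has $\mu(|\theta|^4)\le4c_0^2/m^2$. The chain (2.2) has a positive continuous transition density, so its invariant law is unique and attracts every starting point [23].

Now work in stationarity. Put $Z=-\delta b+\sqrt\delta\xi$ and $Y=\theta+Z$. Adding an independent $\sqrt\delta\xi'$ to $Y$ gives the law $\mu$, so (F2) implies
$$\tfrac\delta2\mathcal I(\mu)\le H(\theta)-H(Y).$$
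All entropies here are finite, since the densities are bounded and have finite second moments. As $\xi$ is independent of $(\theta,b)$,
$$H(\theta)+H(\sqrt\delta\xi)\le H(\theta,Y)=H(Z,Y)\le H(Z)+H(Y).$$
Comparing the law of $Z$ with $\mathcal N(0,\delta\,\mathrm{Id})$ gives $H(Z)\le H(\sqrt\delta\xi)+\frac\delta2\mathbb E|b|^2$. Therefore
$$\mathcal I(\mu)\le\mathbb E|b|^2\lesssim1.$$
Finally, $\int V^2|\nabla\mu|\le\sqrt{\mu(V^4)\,\mathcal I(\mu)}\lesssim1$. ∎

### A.2. Lemma 3.1

We drop the tildes on $U$ and $\pi$. Replacing $U$ by $P_\eta U$ and letting $\eta\to0$ at the end, with $\mu$ and $b=b_K$ unchanged, we may assume that $U$ is smooth with bounded Hessian. No estimate below depends on that bound.

Let $\phi\in C_c^\infty$ satisfy $|\phi|\le1$ or $|\nabla\phi|\le1$. By (F1), the smooth function $u=-\int_0^\infty(S_t\phi-\pi(\phi))\,dt$ satisfies
$$\Delta u-\langle\nabla U,\nabla u\rangle=\phi-\pi(\phi),\qquad\|\nabla u\|_\infty\lesssim1.$$
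We have $|\nabla U|\lesssim V$. Also $\pi(V)\lesssim1$, because $\pi(\langle x,\nabla U\rangle)=d$. Hence $|\Delta u|\lesssim V$.

We correct $u$ so that the Gaussian step can be treated exactly. Let $\varpi(s)=\frac12\{s\}(1-\{s\})$, where $\{s\}$ is the fractional part, and define
$$\mathcal K=\int_0^1P_{s\delta}\,ds-\frac12P_\delta-\int_1^\infty\varpi(s)(\delta\Delta)^2P_{s\delta}\,ds,\qquad\hat u=u+\delta\,\mathcal K\Delta u.$$
The kernel of $(\delta\Delta)^2P_{s\delta}$ has $L^1$ norm $\lesssim s^{-2}$ and first absolute moment $\lesssim s^{-3/2}$. So $\mathcal K$ acts on functions of linear growth, and $|\hat u-u|\lesssim\delta V$. We can also write
$$\hat u=P_\delta u-\frac\delta2\Delta P_\delta u-\int_1^\infty\varpi(s)(\delta\Delta)^3P_{s\delta}u\,ds.$$
Placing one derivative on $u$ and the others on the heat kernel gives
$$\|\nabla^j\hat u\|_\infty\lesssim\delta^{-(j-1)/2},\qquad j=1,2,3.$$

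The trapezoidal rule reads $\int_1^2\varpi F''=\frac12(F(1)+F(2))-\int_1^2F$. Applied to $F(s)=P_{s\delta}$, it shows that
$$(\mathrm{Id}-P_\delta)\mathcal K=\int_0^1P_{s\delta}\,ds-P_\delta.$$
Hence $P_\delta(\hat u-\delta\Delta u)=\hat u$. Testing the invariance of $\mu$ against $\hat u-\delta\Delta u$ gives the exact identity
$$\mu(\Delta u)=\delta^{-1}\int\big[\hat u(\theta)-\hat u(\theta-\delta b(\theta))\big]\,\mu(d\theta).$$

Replacing $b$ by $\nabla U$ on the right costs $\lesssim\mu(|b-\nabla U|)$. After this replacement, expand to second order. The remainder is $\lesssim\delta^2\|\nabla^3\hat u\|_\infty\,\mu(V^3)\lesssim\delta$. Up to these two errors, $\mu(\phi)-\pi(\phi)$ equals
$$\mu\big(\langle\nabla U,\nabla(\hat u-u)\rangle\big)-\frac\delta2\,\mu\big(\langle\nabla U,\nabla^2\hat u\,\nabla U\rangle\big).$$
Integration by parts turns this into
$$-\int(\hat u-u)\operatorname{div}(\mu\nabla U)+\frac\delta2\int\big\langle\nabla\hat u,\ \nabla U\operatorname{div}(\mu\nabla U)+\mu\nabla^2U\,\nabla U\big\rangle.$$
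Convexity gives $\|\nabla^2U\|\le\Delta U$, so the absolute value of this expression is
$$\lesssim\delta\int\big(V^2|\nabla\mu|+V\mu\,\Delta U\big).$$
Finally, $\int V\mu\,\Delta U=-\int\langle\nabla(V\mu),\nabla U\rangle\lesssim1$ by Lemma 2.2. In each integration by parts, the vector field and its divergence are integrable, so there is no boundary term. ∎

### A.3. Lemma 3.2

For $j\ge1$, put $A_j=\{2^{j-1}\le V<2^j\}$ and $r_j=2^jr$. Let $\theta\in A_j$ be a point of differentiability of $\tilde h$. The function
$$R(y)=\tilde h(\theta+y)-\tilde h(\theta)-\langle\nabla\tilde h(\theta),y\rangle$$
is convex, nonnegative and zero at the origin. For every unit vector $e$, the hypothesis gives
$$r_j\langle\eta(\theta)-\nabla\tilde h(\theta),e\rangle\le R(\hat\theta-\theta+r_je)-R(\hat\theta-\theta)+r_j^2\le\sup_{|y|\le2r_j}R(y)+r_j^2.$$

Take $t=4r_j^2$. The mean of $\sqrt{2t}\,\xi$ conditioned on $\langle\xi,e\rangle>0$ is a positive multiple of $e$, of length more than $2r_j$. Since $R$ is nondecreasing along rays, Jensen's inequality gives
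$$(P_t\tilde h-\tilde h)(\theta)=\mathbb ER(\sqrt{2t}\,\xi)\ge\tfrac12R(2r_je).$$
Therefore, almost everywhere on $A_j$,
$$|\eta-\nabla\tilde h|\le r_j+\frac2{r_j}(P_t\tilde h-\tilde h).$$
By Lemma 2.2,
$$\int_{A_j}(P_t\tilde h-\tilde h)\,\mu\le4^{1-j}\int V^2\mu\,(P_t\tilde h-\tilde h)=-4^{1-j}\int_0^t\!\!\int\langle\nabla(V^2\mu),\nabla P_s\tilde h\rangle\,ds\lesssim r^2.$$
Summing over $j$ gives $\mu(|\eta-\nabla\tilde h|)\lesssim r\mu(V)+\sum_j2^{-j}r\lesssim r$. ∎

### A.4. Lemma 3.3

Recall that $y_1=\theta-\rho\nabla f(\theta)$, and put
$$\Phi(v)=g^*(v)+\frac\rho2|B^Tv|^2-\langle v,By_1\rangle,\qquad e_k=\rho B\big(\nabla f(\theta)-\nabla f(x_k)\big).$$
By Lemma 2.1, $|e_k|\le\bar e:=2\rho^2\|B\|M(M|\theta|+G)$. The update $v_k\mapsto v_{k+1}$ is a proximal gradient step of size $\lambda/\rho$ for $\Phi-\langle e_k,\cdot\rangle$. By (F3),
$$\Phi(v_{k+1})-\Phi(w)\le\frac\rho{2\lambda}\big(|v_k-w|^2-|v_{k+1}-w|^2\big)+\langle e_k,v_{k+1}-w\rangle.\tag{A.1}$$
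For $k\ge1$, the choice $w=v_k$ shows that $\Phi(v_{k+1})\le\Phi(v_k)+\lambda\bar e^2/(2\rho)$.

Let $v^*$ minimize $\Phi$. It exists because $\operatorname{dom}g^*$ lies in the ball of radius $C$. Take $w=v^*$ in (A.1) and average over the last $J=\min\{K,\lceil1/\rho\rceil\}$ steps. Together with the preceding bound, this gives
$$\epsilon:=\Phi(v_K)-\Phi(v^*)\le\frac{2\rho C^2}{\lambda J}+2C\bar e+\frac{J\lambda\bar e^2}{2\rho}\lesssim\Big(\frac\rho K+\rho^2\Big)V^2.$$

Put $\hat\theta=y_1-\rho B^Tv^*$, so that $|\hat\theta-\theta|\lesssim\rho V$. Optimality of $v^*$ means $B\hat\theta\in\partial g^*(v^*)$. Expanding the square in $\Phi$ then gives
$$\epsilon=g^*(v_K)+g(B\hat\theta)-\langle v_K,B\hat\theta\rangle+\frac\rho2|B^T(v_K-v^*)|^2.$$
Thus $v_K\in\partial_\epsilon g(B\hat\theta)$, and so $B^Tv_K\in\partial_\epsilon h(\hat\theta)$. ∎

### A.5. Lemma 4.2

Write $z_k=(\beta\zeta_k,\alpha\tau u_k)$, and let $p_k,q_k$ be the values of $p,q$ at $\zeta_k/\ell$. By Lemma 2.1, $\zeta_k=\theta+O(\rho)$ lies in the interior of $I$. The second coordinate of $By_k$ vanishes, so
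$$u_k=K(\omega_{k-1}-\omega_k).\tag{A.2}$$
Since $v_k\in\partial g(z_k)$, monotonicity of $\partial g$ gives
$$u_k\ge8\ \Longrightarrow\ \omega_k\ge p_k+8q_k>2,\qquad u_k\le-8\ \Longrightarrow\ \omega_k<-2.\tag{A.3}$$
If $|\omega_{k-1}|\le2$, both cases contradict (A.2). Then $z_k$ is interior to $Q_I$, so $\omega_k=p_k+q_ku_k$. With (A.2), this gives
$$\omega_k=\omega_{k-1}+\frac{p_k-\omega_{k-1}}{1+Kq_k}.\tag{A.4}$$
This is a convex combination of $\omega_{k-1}$ and $p_k$. By induction, $|\omega_k|\le2$ and (A.4) hold for all $k$.

The right side of (A.4) is 1-Lipschitz in $\omega_{k-1}$ and $O(1/K)$-Lipschitz in $(p_k,q_k)$. Also $(p_k,q_k)=(p,q)+O(\rho/\ell)$. Comparing with the recursion with constant coefficients $p,q$ over $K$ steps, we find
$$\omega_K=p+(\omega_0-p)\Big(1+\frac1{Kq}\Big)^{-K}+O(\rho/\ell).$$
Hence $u_K=(\omega_K-p_K)/q_K=\bar u+O(\rho/\ell)$. Finally, (4.3) gives
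$$b_K=mx_{K-1}+\alpha\zeta_K+\alpha^2\frac\tau\ell\Big[p'(\zeta_K/\ell)u_K+\frac12q'(\zeta_K/\ell)u_K^2\Big].$$
The bracket is $F(t,\omega_0)+O(\rho/\ell)$. Since $\tau/\ell=\sigma\sqrt\tau$ and $\tau/\ell^2=\sigma^2$, the claim follows. ∎

### A.6. Theorem 5.2

Use the construction (4.3) with
$$A=\tfrac12+\tfrac1{10}\cos t,\qquad R=\tfrac14(\cos2t+\sin3t),\qquad p=R/A,\qquad q=1/A-1.$$
Then $|p|\le\frac54$, $\frac23\le q\le\frac32$ and $a_1(q)=A$. The constant $\sigma$ will be fixed below, and $o(1)$ refers to $\rho\to0$ with $\sigma$ fixed.

Consider a stationary trajectory indexed by $n\in\mathbb Z$. Put $t_n=\theta_n/\ell$, and let $\alpha\omega_n$ now denote the second coordinate of the dual variable computed at $\theta_n$. Whenever Lemma 4.2 applies at step $n$, it gives
$$\omega_n=(1-A(t_n))\,\omega_{n-1}+R(t_n)+O(\sqrt\rho),\qquad F(t,\omega)=-\tfrac12A'\omega^2+R'\omega-\tfrac12(Rp)'.\tag{A.5}$$

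We first check that the lemma does apply. Let $I'$ be a compact neighbourhood of $\operatorname{supp}\chi$ in the interior of $I$. Suppose $\theta_n\in I'$.

- If the inner point has $|u|\ge8$, then (A.2) and (A.3) give $|\omega_n|\le|\omega_{n-1}|-8$.
- Otherwise (A.4) gives $|\omega_n|\le0.6|\omega_{n-1}|+0.5$.

In both cases $|\omega_n|\le\max\{2,|\omega_{n-1}|-0.3\}$. Since always $|\omega_n|\le C/\alpha$, a bounded number of consecutive steps in $I'$ forces $|\omega_n|\le2$. Also $\mathbb E|\theta_{n+1}-\theta_n|^2=O(\rho)$. By Chebyshev's inequality, outside an event of probability $O(\rho)$, the following holds: if $\theta_0$ or $\theta_2$ lies in $\operatorname{supp}\chi$, then $\theta_1,\theta_2\in I'$ and $|\omega_0|,|\omega_1|\le2$. Therefore
$$\mathbb E[(b_1-U')\chi]=\alpha^2\sigma\sqrt\tau\ \mathbb E[\chi(\theta_2)F(t_2,\omega_1)]+O(\rho).\tag{A.6}$$

The term $(Rp)'$ contributes $o(1)$ to the last expectation, by (4.2). In the other two terms we may replace $\chi(\theta_2)$ by $\chi(\theta_0)$, at a cost $o(1)$. Up to an error that is $O(\sqrt\rho)$ in $L^1$,
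$$t_{n+1}=t_n+\sqrt{2\lambda}\,\sigma\xi_n,$$
and $\xi_n$ is independent of $(\theta_j,\omega_j)_{j\le n}$. Averaging over $\xi_n$ thus multiplies the $k$-th Fourier mode in $t_{n+1}$ by $\kappa^{k^2}$, where $\kappa=e^{-\lambda\sigma^2}$.

The function $R'$ has no modes of order below 2, and $-\frac12A'=\frac1{20}\sin t$. Averaging over $\xi_1$ gives
$$\mathbb E[\chi(\theta_2)F(t_2,\omega_1)]=\frac\kappa{20}\,\mathbb E[\chi(\theta_0)\,\omega_1^2\sin t_1]+O(\kappa^4)\mu(\chi)+o(1).$$
Now insert (A.5) for $\omega_1$ and average over $\xi_0$. By orthogonality, for every $\omega$,
$$\operatorname{av}\big[\sin t\,((1-A)\omega+R)^2\big]=\operatorname{av}[R^2\sin t]=\frac1{32}.$$
It follows that
$$\mathbb E[\chi(\theta_2)F(t_2,\omega_1)]=\Big(\frac\kappa{640}+O(\kappa^2)\Big)\mu(\chi)+o(1).$$
The constants in $O(\kappa^4)$ and $O(\kappa^2)$ are absolute, because $|\omega_0|,|\omega_1|\le2$ outside the exceptional event.

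Fix $\sigma$ so large that the coefficient of $\mu(\chi)$ is positive, and then fix $\alpha$. By (A.6) and (4.1), $D(\mu,\pi)\ge c\sqrt\rho$ for all small $\rho$. All the estimates are uniform over invariant laws, by Lemma 2.2. ∎
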